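# Zero-Error Parallel Diffusion Sampling: Near-Linear Scalar Queries and Square-Root Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost bounds of high-accuracy parallel diffusion samplers diverge as the error tends to zero. We show that the error can be removed without giving up parallelism. For any distribution $\pi$ on $\mathbb R^n$ with a known second-moment bound, our sampler returns an exact draw from $\pi*\mathcal N(0,\delta I_n)$ in $\widetilde O(\sqrt n)$ expected rounds of queries to the Gaussian posterior mean. It makes $\widetilde O(n)$ expected queries, and each returns one inner product instead of a full vector. This number of scalars is optimal up to logarithms. The events that approximate samplers discard are recovered by an exponential clock at the start and by proposals launched from an earlier diffusion time. A stopped speculation scheme runs the resulting exact chain in parallel.

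## 1 Introduction

Let $x_\star\sim\pi$ satisfy $\mathbb E\|x_\star\|^2\le M_2^2$, where $M_2>0$ is known. A diffusion sampler aims at $\pi_\delta:=\pi*\mathcal N(0,\delta I_n)$ using the posterior mean

$$f(t,y):=\mathbb E[x_\star\mid tx_\star+\sqrt t\,G=y],\qquad G\sim\gamma:=\mathcal N(0,I_n),$$

with $G$ independent of $x_\star$. Anonymous (2026) reaches total-variation error $\varepsilon$ with $\widetilde O(n)$ evaluations of $f$ in $\widetilde O(\sqrt n)$ rounds. That sampler reproduces a sequential chain exactly, but the chain itself is approximate. It starts from a Gaussian, clips its correction terms, and freezes the drift on rare paths. Its bounds therefore contain powers of $\log(1/\varepsilon)$.

We ask whether square-root depth survives at $\varepsilon=0$. It does, even with a weaker oracle. A *scalar query* specifies $(t,y,d)$ and returns $\langle d,f(t,y)\rangle$. A *round* is a finite set of queries fixed before any of them is answered. As in that paper, real arithmetic and standard random variates are exact and free.

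It is tempting to run an approximate sampler and occasionally repair it with a slow exact one. But if the missing mass is $\eta$, a repair is needed with probability $\eta$ and takes $1/\eta$ rejection trials. On average this costs one full run of the slow sampler, as Anari et al. (2026) observe. We need proposals that produce the missing events more often than the diffusion does.

**The three ingredients.**

**I. An exponential clock.** With only a second moment, each of the infinitely many time scales near $t=0$ can affect the output. We reveal an auxiliary exponential variable whose rate grows with $\|x_\star\|^2$. It can be sampled from the oracle, and conditioning on it lets the diffusion start at a positive time.

**II. A tail proposal from an earlier time.** One diffusion step is a log-convex tilt of a Gaussian. Starting the step earlier, with the same end time, dilates the tilt and amplifies its large values exponentially. The mass lost by clipping can thus be restored by a routine that is called with inverse-polynomial probability.

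**III. Stopped speculation.** We guess many accept–reject decisions from a frozen copy of the tilt, and cut the guess when its likelihood ratio reaches a constant. Plain rejection then corrects it. The step densities form a martingale, which bounds the number of cuts.

Section 2 states the algorithm and derives the main theorem from three intermediate results. Section 3 discusses earlier work. The appendices prove the intermediate results and the lower bound.

## 2 Algorithm and proof of the main theorem

**Theorem 2.1 (Main theorem).** *Let $n\ge1$ and $\delta,M_2>0$, and put $L:=\log\big(\mathrm e(n+1)(1+M_2^2/\delta)\big)$. There is an algorithm that, for every $\pi$ with $\mathbb E\|x_\star\|^2\le M_2^2$, halts almost surely with*

$$\mathrm{Law}(X_{\rm out})=\pi*\mathcal N(0,\delta I_n).$$

*Its number $\mathsf Q$ of scalar queries and its number $\mathsf D$ of rounds satisfy*

$$\mathbb E\mathsf Q=O\big(nL\log^3(2n)\big),\qquad \mathbb E\mathsf D=O(\sqrt n\,L).$$

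All implied constants are universal. Proposition G.1 shows that $\Omega(n)$ scalar queries are necessary when $M_2^2\ge2000n\delta$.

### 2.1 From localization steps to the parallel algorithm

**Localization.** Define

$$Z_t(y):=\int e^{\langle y,x\rangle-t\|x\|^2/2}\pi(dx),\quad \pi_t^y(dx):=\frac{e^{\langle y,x\rangle-t\|x\|^2/2}}{Z_t(y)}\pi(dx),\quad v(t,y):=\int\|x\|^2d\pi_t^y .$$

Then $f=\nabla\log Z_t$ is the mean of $\pi_t^y$. The localization process started at $(t,y)$ is $Y_u=y+(u-t)x+B_{u-t}$, where $x\sim\pi_t^y$ and $B$ is an independent Brownian motion. By Bayes' rule, the law of $x$ given the path up to time $u$ is $\pi_u^{Y_u}$. The process is Markov, and $Y_{t+a}=y+\sqrt a\,g$, where $g$ has law

$$\frac{Z_{t+a}(y+\sqrt a\,g)}{Z_t(y)}\,\gamma(dg).\tag{1}$$

For the process started at $(0,0)$ and $T:=1/\delta$, we have $Y_T/T\sim\pi_\delta$.

**One coarse interval.** The substitution

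$$x\mapsto\sqrt s\,(x-c),\qquad (t,y)\mapsto\big(t/s,\ (y-tc)/\sqrt s\big)\tag{2}$$

preserves the localization process and the scalar oracle. With $c=Y_s/s$, it turns an interval of length at most $s$ starting at $(s,Y_s)$ into an interval $[1,b]$, $b\le2$, starting at $(1,0)$. In such coordinates, call a number $m\ge n$ a *certificate* if

$$v(t,y)\le V(y):=2m+128\|y\|^2\qquad\text{for all }t\in[3/4,2],\ y\in\mathbb R^n.\tag{3}$$

Given a certificate, set

$$\lambda:=\lceil10\log_2(2m)\rceil,\quad \beta:=\frac1{1+2^\lambda},\quad K:=\lceil\sqrt m\rceil,\quad \ell:=4100\lambda^2K,\quad N:=K\ell,\quad a:=\frac{b-1}N.$$

The interval consists of $K$ blocks, each with $\ell$ steps of length $a$. A state $(t,y)$ is *regular* if $\|y\|\le4\sqrt m$.

**An exact attempt.** At a regular state, define the tilt

$$w(g):=Z_{t+a}(y+\sqrt a\,g)/Z_{t+a}(y).$$

An *attempt* does one of two things.

- With probability $1-\beta$, it draws $g\sim\gamma$ and a bit $\xi$ with mean $p(g):=\min\{w(g),2\}/4$. It succeeds if $\xi=1$. We record the symbol $(g,\xi)$.
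- With probability $\beta$, it calls the routine TAIL of Appendix C, which either succeeds with some $g$ or fails. We record the symbol $\star$.

A success moves the state to $(t+a,y+\sqrt a\,g)$, and a failure leaves it unchanged. TAIL is built so that a successful $g$ has exactly the law (1).

**Algorithm 1: Exact sampler on one coarse interval.** Repeat the following *trial* while the time is below $b$, the state is regular, and no $\star$ has been committed.

1. Let $w^\circ$ be the tilt at the first state of the current block. Define $4q(g)$ by computing $\log w^\circ(g)$ to within $1/(4N)$, exponentiating, and clipping to $[1/2,2]$. Draw $\ell$ independent symbols as in an attempt, with $q$ in place of $p$.
2. Recover the resulting states by prefix sums. Discard everything after the first symbol that is $\star$, completes the block, or leads to an irregular state.
3. Let $S_k$ be the log-likelihood ratio of the first $k$ symbols. A symbol $(g,1)$ contributes $\log(p/q)$, a symbol $(g,0)$ contributes $\log\frac{1-p}{1-q}$, and $\star$ contributes zero. Here $p$ is evaluated at the state preceding the symbol. In parallel, compute each $\log w$ to within $1/(4N)$, obtaining estimates $\widehat S_k$.
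4. Let $\kappa$ be the first $k$ with $\widehat S_k>1$, or the last retained index if there is none. With probability $e^{S_\kappa}/16$, commit the first $\kappa$ symbols.

After the loop, call TAIL if $\star$ was committed, and take its step if it succeeds. Cover any remaining time with the slow exact sampler of Appendix B.

Appendix A shows how to flip all the required coins exactly, although their biases are only computed approximately.

### 2.2 Why the algorithm works

Ingredients II and III give a guarantee for every entering state that has a certificate.

**Theorem 2.2 (One interval).** *Under (3), Algorithm 1 returns an exact sample of $Y_b$ given $Y_1=0$. It uses $O(m\log^3(2m))$ expected scalar queries and $O(\sqrt m)$ expected rounds.*

Exactness requires (3) to hold surely. Only the size of the certificate may be controlled on average.

**Proposition 2.3 (Certificates).** *From any state $(s,Y_s)$, one round of $2n$ scalar queries yields a certificate $m$. If $Y_s$ has the law of $sx_\star+B_s$, then $\mathbb Em^2=O(n^2)$.*

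Ingredient I supplies the first state.

**Proposition 2.4 (Exact start).** *For $t_0\le1/(n^3M_2^2)$, one can sample $t_0x_\star+B_{t_0}$ exactly with $O(n\log^3(2n))$ expected scalar queries and $O(\sqrt n)$ expected rounds.*

These results are proved in Appendices D, E and F, respectively.

### 2.3 Proof of the main theorem

*Proof.* Take $t_0=\min\{T,1/(n^3M_2^2)\}$ and sample $Y_{t_0}$ by Proposition 2.4. From a state at time $s<T$, compute a certificate and run Algorithm 1 to time $\min\{2s,T\}$. By induction, every state reached has its exact law. After $O(L)$ intervals we return $Y_T/T\sim\pi_\delta$.

Since $\mathbb Em^2=O(n^2)$ on each interval, we have $\mathbb E[m\log^3(2m)]=O(n\log^3(2n))$ and $\mathbb E\sqrt m=O(\sqrt n)$. Summing over the intervals gives both bounds. □

## 3 Related work

**High-accuracy sampling.** Stochastic localization is due to Eldan (2013), and we use the Gaussian-channel form of El Alaoui & Montanari (2022). Chen et al. (2026a) obtained polylogarithmic dependence on accuracy by first-order rejection sampling. Chen et al. (2026b) and Wang & Zhang (2026) then reduced the number of full-vector calls to $\widetilde O(\sqrt n)$, the latter for bounded targets. These samplers tolerate score error, but they have positive error even with exact scores.

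**Parallel sampling.** Anari et al. (2026) obtained square-root depth by speculating whole blocks. The idea of speculating the record of a rejection sampler, whose likelihood is explicit, comes from Anonymous (2026). We use both ideas but replace their recursive scheduler. Rejection up to a stopping time that keeps the likelihood ratio under control appears in protocol compression (Barak et al., 2010) and in SDE simulation (Chen & Huang, 2013).

**Exact simulation.** Beskos & Roberts (2005) simulate diffusions exactly using bounds on the drift and its derivative. Blanchet & Zhang (2020) treat general multivariate diffusions, with infinite expected running time. Closest to our single step is Vence-Nogueira (2026), who samples a 1-Lipschitz exponential tilt of a Gaussian exactly from $O(1)$ function values. Our exponents are convex but need not be Lipschitz, and we observe only their derivatives. We also use the series method (Devroye, 1986), thinning (Lewis & Shedler, 1979), and a Bernoulli factory (Huber, 2016). We know of no earlier zero-error sampler of sublinear depth for this target class.

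*Table 1: Guarantees under a second-moment bound. In the first three rows, $\widetilde O$ hides powers of $\log(1/\varepsilon)$.*

| Result | Error | Queries | Scalars read | Rounds |
|---|---|---|---|---|
| Chen et al. (2026a) | $\varepsilon$ | $\widetilde O(n)$ vector | $\widetilde O(n^2)$ | $\widetilde O(n)$ |
| Anonymous (2026) | $\varepsilon$ | $\widetilde O(n)$ vector | $\widetilde O(n^2)$ | $\widetilde O(\sqrt n)$ |
| Chen et al. (2026b) | $\varepsilon$ | $\widetilde O(\sqrt n)$ vector | $\widetilde O(n^{3/2})$ | $\widetilde O(\sqrt n)$ |
| Theorem 2.1 | $0$ | $\widetilde O(n)$ scalar | $\widetilde O(n)$ | $O(\sqrt n\,L)$ |

## 4 Limitations and conclusion

Our bounds hold in expectation, need an exact oracle, and do not count arithmetic. For a neural network, one inner product may cost as much as the full vector. In that case the sampler of Chen et al. (2026b) makes fewer calls at inverse-polynomial error. We prove no lower bound on rounds. The $\widetilde\Omega(n^{1/3})$ bound of Kou & Wang (2026) concerns approximate scores.

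In the exact oracle model, near-linear query cost and square-root depth require neither an error tolerance nor full-vector answers.

## References

Anari, N., Baronio, C., Chen, CJ, Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. Parallel sampling via autospeculation. STOC, 2026.

Anonymous. High-accuracy parallel diffusion sampling: Near-linear queries and square-root depth. Submission to ICLR 2027, 2026.

Barak, B., Braverman, M., Chen, X., and Rao, A. How to compress interactive communication. STOC, 2010.

Beskos, A. and Roberts, G. O. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.

Blanchet, J. and Zhang, F. Exact simulation for multivariate Itô diffusions. *Adv. Appl. Probab.*, 2020.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. ICML, 2026a.

Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

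Chen, N. and Huang, Z. Localization and exact simulation of Brownian motion-driven stochastic differential equations. *Math. Oper. Res.*, 2013.

Devroye, L. *Non-Uniform Random Variate Generation*. Springer, 1986.

El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Huber, M. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

Lewis, P. and Shedler, G. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, 1979.

Vence-Nogueira, R. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

Wang, S. and Zhang, X. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

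## A Preliminaries

### A.1 Two localization facts

Gaussian integration and $\partial_t\log Z_t=-v/2$ give, for $0\le\theta<t$,

$$\int\frac{Z_t(y+\sqrt\theta g)}{Z_t(y)}\gamma(dg)=\int e^{\theta\|x\|^2/2}d\pi_t^y=\frac{Z_{t-\theta}(y)}{Z_t(y)}=\exp\Big(\frac12\int_{t-\theta}^tv(u,y)\,du\Big).\tag{4}$$

Under (3), taking $\theta=1/8$ shows that $\int\|x\|^4d\pi_t^y=O(V(y)^2)$ for $t\in[7/8,2]$.

For $t<t'$, put $c=(y'-y)/(t'-t)$. Then $\pi_{t'}^{y'}\propto e^{-(t'-t)\|x-c\|^2/2}\pi_t^y$. Reweighting by a decreasing function of $\|x-c\|$ cannot increase the mean of $\|x-c\|^2$. Two triangle inequalities give

$$\sqrt{v(t',y')}\le\sqrt{v(t,y)}+2\|y'-y\|/(t'-t).\tag{5}$$

### A.2 Exact coins from scalar queries

Suppose that, for every $k\ge1$, an estimate $\theta_k$ within $2^{-k}$ of $\theta\in[0,1]$ costs $Ck$ queries and $O(1)$ rounds. Draw $U$ uniformly from $[0,1]$ and increase $k$ until $|U-\theta_k|>2^{-k}$. This decides whether $U<\theta$. Level $k+1$ is reached with probability at most $2^{1-k}$. A coin of bias exactly $\theta$ therefore costs $O(C)$ queries and $O(1)$ rounds in expectation. The next two lemmas supply such estimates.

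**Lemma A.1 (Line integrals).** *Let $X=\langle d,x\rangle-r$, with $x\sim\pi_t^y$ and $d,r$ known. Put $\phi(u)=\log\mathbb Ee^{uX}$, so that $\phi'(u)=\langle d,f(t,y+ud)\rangle-r$ costs one query. Let $H=1+|\phi'(-1)|+|\phi'(2)|$. Then:*

1. *$H\le1+4\max\{\phi(3),\phi(-3)\}$.*
2. *$\mathbb EX^2\le6H^2$.*
3. *$\phi(1)$ can be computed deterministically to within $2^{-k}$ with $O(H^2k)$ queries in two rounds.*

*Proof.* Let $A$ be the maximum in part 1. Since $\phi$ is convex and $\phi(u)+\phi(-u)\ge0$, we have $|\phi|\le A$ on $[-3,3]$. Hence $|\phi'|\le2A$ on $[-2,2]$, which gives part 1.

For $u\in[0,1]$, let $\mathbb E_u$ denote expectation under $\pi_t^{y+ud}$. Convexity gives $\mathbb E_ue^{\pm X}=e^{\phi(u\pm1)-\phi(u)}\le e^{H-1}$, so $\mathbb E_ue^{|X|}\le e^H$. By Jensen's inequality $\mathbb E_ue^{|X|/H}\le e$, and part 2 follows.

For complex $|\zeta|\le1/(3H)$, we likewise get $|\mathbb E_ue^{\zeta X}-1|\le e^{1/3}-1<1/2$. Thus $\phi(u+\zeta)-\phi(u)$ is analytic and bounded by one on that disc. Split $[0,1]$ into $\lceil12H\rceil$ equal pieces. On a piece rescaled to unit length, the $j$th Taylor coefficient of $\phi$ is at most $4^{-j}$ in modulus for $j\ge1$.

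Apply the $k'$-point Gauss–Legendre rule to $\phi'$ on each piece. The rule has positive weights and is exact in degrees below $2k'$, so its error per piece is at most $\sum_{j>2k'}j4^{-j}\le4^{-k'}$. Take $k'=k+\lceil\log_2(13H)\rceil$. One round finds $H$ and a second evaluates the nodes. □

With $r=0$ we have $\phi(1)=\log(Z_t(y+d)/Z_t(y))$. If also (3) holds and $t\in[3/4,2]$, then $\|f\|^2\le v\le V$ gives

$$H\le1+2\|d\|\big(\sqrt{V(y)}+23\|d\|\big).\tag{6}$$

**Lemma A.2.** *The value $v(t,y)$ can be computed to any prescribed accuracy with $2n$ queries in one round.*

*Proof.* We have $v=\sum_i(f_i^2+\partial_if_i)$, and $\partial_i^2f_i$ is a third central moment. Put $\rho=\|y\|+1$. Jensen's inequality gives $Z_t\ge e^{-\rho M_2-tM_2^2/2}$ on the unit ball around $y$. On that ball,

$$|\partial_i^2f_i|\le8e^{\rho M_2+tM_2^2/2}\sup_{u\ge0}u^3e^{\rho u-tu^2/2}.$$

This bound is known to the algorithm, so one sufficiently short finite difference per coordinate suffices. □

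## B A slow exact sampler

The slow sampler is used only on rare events. We need it for two priors: $\varpi=\pi$ and $\varpi=(1+\|x\|^2/M_2^2)\pi$. Define $Z^\varpi$, $\varpi_t^y$, $v^\varpi$ and the $\varpi$-localization process as before. Equations (1) and (4) remain valid. For the second prior, $Z^\varpi=Z\cdot(1+v/M_2^2)$.

**Lemma B.1.** *Suppose both $v$ and $v^\varpi$ satisfy (3). For $7/8\le t<t'\le2$, the $\varpi$-localization process can be advanced exactly from $(t,y)$ to time $t'$ with $O(n^2V(y))$ expected queries.*

*Proof.* From the current state $(t,y)$, take a step of length $h=\min\{t'-t,\,1/(16nV(y))\}$. Let

$$\psi(g)=\log\int e^{\sqrt h\langle x,g\rangle}d\varpi_{t+h}^y .$$

Since $\sqrt h\langle x,g\rangle\le nh\|x\|^2+\|g\|^2/(4n)$, equation (4) gives $\psi(g)\le\|g\|^2/(4n)+1$.

Propose $g\sim\mathcal N(0,(1-\frac1{2n})^{-1}I_n)$ and accept with probability $\exp(\psi(g)-\|g\|^2/(4n)-1)$. The accepted law is proportional to $e^\psi\gamma$, so it is the exact step. Because $\int e^\psi d\gamma\ge1$, the acceptance probability is at least $e^{-1}(1-\frac1{2n})^{n/2}\ge1/4$. By (6), $H=O(1+\|g\|^2/n)$. Lemmas A.1 and A.2 therefore give $O(n)$ expected queries per step, uniformly over states.

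By the strong Markov property, the states produced are those of the continuous process at stopping times. There are at most $1+18n\sup_uV(Y_u)$ steps. Finally, $Y_u=y+(u-t)x+B_{u-t}$ with $\mathbb E\|x\|^2\le V(y)$, so Doob's inequality gives $\mathbb E\sup_uV(Y_u)=O(V(y))$. □

## C Restoring the clipped mass

Fix a regular state, so that $V(y)\le2050m$. By (4) and the choice of $a$,

$$A_r:=\int w(rg)\,\gamma(dg)=\frac{Z_{t+a-r^2a}(y)}{Z_{t+a}(y)}\in[1,e^{1/4}]\subset[1,4/3]\qquad(0\le r\le\lambda).\tag{7}$$

Since $\log w$ is convex and vanishes at zero,

$$w(g)w(-g)\ge1,\qquad w(rg)\ge w(g)^r\quad(r\ge1).\tag{8}$$

We use the following theorem of Huber (2016). Given $C>1$, $\eta\in(0,1)$, and a coin of unknown bias $\theta\in[0,(1-\eta)/C]$, one can simulate a coin of bias $C\theta$ with at most $9.5C/\eta$ expected flips.

**Lemma C.1 (TAIL).** *There is a routine, with $O(m^3)$ expected queries, whose output on success has the sub-probability law $2^{\lambda-2}(w-2)_+\,\gamma$.*

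*Proof.* Run the slow sampler from $(t+a-\lambda^2a,\,y)$ to time $t+a$, and write its endpoint as $y+\lambda\sqrt a\,g$. By (1), $g$ has law $\mu(dg)=w(\lambda g)\gamma(dg)/A_\lambda$.

We first build a coin that cancels $A_\lambda$. Draw $g\sim\mu$ and report heads with probability $2/(w(\lambda g)+w(-\lambda g))$, which is at most one by (8). By the symmetry of $\gamma$, this coin has bias $1/A_\lambda\ge3/4$. Huber's theorem, with $C=2$ and $\eta=1/2$, gives a coin of bias $2(1-1/A_\lambda)$. Choose $j\ge0$ with probability $2^{-j-1}$ and require $j$ flips of the latter coin all to be heads. The resulting bias is

$$\sum_{j\ge0}2^{-j-1}\big(2(1-1/A_\lambda)\big)^j=A_\lambda/2 .$$

TAIL draws a fresh $g\sim\mu$. It succeeds if two independent coins, of biases

$$A_\lambda/2\qquad\text{and}\qquad2^{\lambda-1}(w(g)-2)_+/w(\lambda g),$$

both show heads. The second bias is at most one, because $w(g)/w(\lambda g)\le w(g)^{1-\lambda}\le2^{1-\lambda}$ when $w(g)\ge2$. Multiplying $\mu$ by the two biases gives the stated law.

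The routine makes $O(1)$ expected calls to the slow sampler, each costing $O(m^3)$. The biases computed from $w$ are $O(2^\lambda)$-Lipschitz functions of the relevant values of $\log w$, near the true values. Thus $O(\lambda)$ extra bits of accuracy suffice. The directions involved have norm at most $\|\lambda\sqrt a\,g\|=\|\lambda^2ax+\lambda\sqrt a\,G\|$, whose fourth moment is $O(1)$. By (6), $\mathbb EH^2=O(m)$, so each such coin costs $O(\lambda m)$. Wald's identity completes the bound. □

**Corollary C.2.** *An attempt succeeds with probability at least $1/5$. Conditional on success, $g$ has the law (1).*

*Proof.* Since $\beta2^{\lambda-2}=(1-\beta)/4$, the two branches together have success density

$$\tfrac{1-\beta}4\big(\min\{w,2\}+(w-2)_+\big)=\tfrac{1-\beta}4\,w$$

with respect to $\gamma$. Its integral is $(1-\beta)A_1/4\ge1/5$. □

## D Stopped speculation

Consider the sequential process that makes attempts at regular states and uses the slow sampler for steps from irregular ones. By Corollary C.2, it visits an exact localization chain $(Y_{t_i})_{i\le N}$, where $t_i=1+ia$. Let $\mathbf Q$ be the law of its word of symbols, ended at the first $\star$, the first irregular state, or time $b$.

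### D.1 One trial

**Lemma D.1.** *Given the committed history, a trial commits with probability $1/16$. The committed piece is distributed as the continuation under $\mathbf Q$, stopped at $\kappa$. A trial uses $O(\ell\log N)$ expected queries and $O(1)$ expected rounds.*

*Proof.* Both $\log p$ and $\log(1-p)$ are 1-Lipschitz in $\log w$, so $|\widehat S_k-S_k|\le1/4$. Since $p\le1/2$ and $q\in[1/8,1/2]$, one symbol multiplies the likelihood ratio by at most $4$. Hence $e^{S_\kappa}\le4e^{5/4}<16$.

The index $\kappa$ is a bounded stopping time of the symbols. Therefore $e^{S_\kappa}$ is the density of the stopped target word with respect to the stopped proposal word. The first two claims follow.

Each evaluation of $\log w(g)$ or $\log w^\circ(g)$ takes place at a regular state that is independent of that $g\sim\gamma$. Lemma A.1(1) and $A_3\le4/3$ give $\mathbb EH^2=O(1)$. Accuracy $1/(4N)$ then costs $O(\log N)$ expected queries per symbol. For the final coin, accuracy $2^{-k}$ requires each $\log w$ to within $2^{-k}/O(\ell)$, and these evaluations run in parallel. Section A.2 gives the stated cost. □

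### D.2 Variation of the tilt

Let $s(i)$ be the first index of the block containing $i$, and let $w_i$ be the tilt at $(t_i,Y_{t_i})$. Let $p_i$ and $q_i$ be the target and proposal probabilities there, built from $w_i$ and $w_{s(i)}$. Define

$$k_i:=\int D_{\rm KL}\big(\mathrm{Ber}(p_i(g))\,\|\,\mathrm{Ber}(q_i(g))\big)\,\gamma(dg)$$

if the states at $i$ and $s(i)$ are regular, and $k_i:=0$ otherwise.

**Lemma D.2.** $\sum_{i<N}\mathbb Ek_i=O(\sqrt m)$.

*Proof.* Let $\Psi_i$ be the density in (1) at $(t_i,Y_{t_i})$. In the Hilbert space $L^2(\gamma)\oplus\mathbb R$, the pair $F_i:=(\Psi_i,\Psi_i(0))$ is the conditional expectation, given the path up to $t_i$, of

$$F(x):=\big(e^{\sqrt a\langle x,\cdot\rangle-a\|x\|^2/2},\ e^{-a\|x\|^2/2}\big),\qquad x\sim\pi_1^0 .$$

Thus $(F_i)$ is a martingale. Direct integration gives $\|F(x)-(1,1)\|^2\le2(e^{a\|x\|^2}-1)$. By (3) and (4), its mean is at most $2(e^{2am}-1)\le8am$. Martingale increments are orthogonal, and each is counted at most $\ell$ times below, so

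$$\sum_{i<N}\mathbb E\|F_i-F_{s(i)}\|^2\le8\ell am\le8m/K.\tag{9}$$

Write $s=s(i)$ and suppose both states are regular. Then $\Psi_i(0)=1/A_1\ge3/4$, and

$$w_i-w_s=\frac{\Psi_i-\Psi_s+w_s\,(\Psi_s(0)-\Psi_i(0))}{\Psi_i(0)} .$$

By (7) and (8), $\int w_s^2\,d\gamma\le4/3$. Hence $\int(w_i-w_s)^2d\gamma=O(\|F_i-F_s\|^2)$.

The Bernoulli divergence is at most $(p_i-q_i)^2/(q_i(1-q_i))\le10(p_i-q_i)^2$, and

$$4|p_i-q_i|\le|w_i-w_s|+\mathbb 1\{w_s<1/2\}+1/N .$$

By (8), $w_s(g)<1/2$ implies $w_s(-\lambda g)>2^\lambda$. By (7) and Markov's inequality, this has probability at most $2^{1-\lambda}$. Together with (9), the total is $O(m/K+N2^{-\lambda}+1/N)=O(\sqrt m)$. □

### D.3 Proof of Theorem 2.2

**Exactness.** By Lemma D.1, the committed word has law $\mathbf Q$. Fix a bounded measurable $\varphi$, and put $u(t,y)=\mathbb E[\varphi(Y_b)\mid Y_t=y]$. By Corollary C.2, the value of $u$ at the current state is a bounded martingale indexed by attempts. Stop after the first call to TAIL, at an irregular state, or at time $b$. This time is almost surely finite. Optional stopping and Lemma B.1 show that the output has expectation $u(1,0)$ under $\varphi$.

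**Number of trials.** Call a committed piece *cut* if $\widehat S_\kappa>1$, in which case $S_\kappa>3/4$. The function $z+e^{-z}-1$ is nonnegative, and it exceeds $1/5$ for $z>3/4$. Under the conditional target law, $\mathbb Ee^{-S_\kappa}=1$. Therefore

$$\mathbb P(\text{cut}\mid\text{history})\le5\,\mathbb E[S_\kappa\mid\text{history}].$$

By the chain rule, the expectation on the right is the expected sum of the conditional divergences of the symbols in the piece. An attempt at step $i$ contributes at most $k_i$. Given the history on arrival, that step takes at most five attempts on average. Summing over pieces, the expected number of cuts is at most $25\sum_i\mathbb Ek_i=O(\sqrt m)$.

Every other piece completes a block, contains $\ell$ attempts, or is the last piece. Their expected number is at most $K+5N/\ell+1=O(K)$. Each piece takes 16 trials on average. By Lemma D.1, the loop costs $O(\sqrt m)$ rounds and $O(K\ell\log N)=O(m\log^3(2m))$ queries in expectation.

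**Early exits.** Write $Y_t=(t-1)x+B_{t-1}$. Equation (4) gives $\mathbb Ee^{\|x\|^2/8}\le e^{m/4}$, so $\mathbb P(\|x\|>2\sqrt m)\le e^{-m/4}$. Doob's inequality for $e^{\|B\|^2/4}$ gives

$$\mathbb P\Big(\sup_{u\le1}\|B_u\|>2\sqrt m\Big)\le2^{n/2}e^{-m}\le e^{-m/4}.$$

The loop therefore ends at a $\star$ or an irregular state with probability at most $5N\beta+2e^{-m/4}=O(m^{-8})$.

On that event, TAIL costs $O(m^3)$, and the slow sampler costs $O(n^2V(y))$ from a state $y$ of the chain. Since $\mathbb E\max_iV(Y_{t_i})^2=O(m^2)$, Cauchy–Schwarz bounds their total expected number of queries by $O(m^3\cdot m^{-4})=O(1)$. The same bound holds for their rounds. □

## E Certificates

*Proof of Proposition 2.3.* Work in the coordinates (2) with $c=Y_s/s$, and draw a fresh $G\sim\gamma$. At the state $(1/2,G/2)$, compute the quantity $H_i$ of Lemma A.1 for $X=x_i-G_i$, for each $i$. This takes $2n$ queries in one round.

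Put $D=6\sum_iH_i^2$. Lemma A.1(2) gives $\sqrt{v(1/2,G/2)}\le\sqrt D+\|G\|$. By (5), for all $t\ge3/4$ and all $y$,

$$\sqrt{v(t,y)}\le\sqrt D+5\|G\|+8\|y\| .$$

Thus $m=(\sqrt D+5\|G\|)^2\ge n$ is a certificate, whatever the values of $Y_s$ and $G$.

In the original coordinates, the state used is $(s/2,Y')$ with $Y'=(Y_s+\sqrt s\,G)/2$, and the vector $x-G$ becomes $\sqrt s\,(x-2Y'/s)$. If $Y_s$ has its true law, then $Y'$ has the law of $Y_{s/2}$. Averaged over $Y'$ and the posterior, this vector is $\mathcal N(0,2I_n)$. Hence $\mathbb Ee^{\phi_i(\pm3)}=e^9$. Lemma A.1(1) gives $\mathbb EH_i^4=O(1)$, and so $\mathbb Em^2=O(n^2)$. □

## F The exponential clock

*Proof of Proposition 2.4.* Given $x_\star$, let $\sigma$ be exponential with rate $(M_2^2+\|x_\star\|^2)/2$, independently of $B$. We sample $u:=\min\{\sigma,t_0\}$ and then sample $t_0x_\star+B_{t_0}$ conditionally on it.

**Sampling the clock.** Its survival function is $\mathbb P(\sigma>t)=e^{-tM_2^2/2}Z_t(0)$. Its hazard rate is therefore $(M_2^2+v(t,0))/2$, which is at most $M_2^2$ because $v(t,0)\le\mathbb E\|x_\star\|^2$. Draw a Poisson process of rate $M_2^2$ on $(0,t_0]$ and keep each point $t$ with probability $(1+v(t,0)/M_2^2)/2$. The first kept point is $\sigma$, and if there is none then $\sigma>t_0$. By Lemma A.2, this costs $O(nt_0M_2^2)=O(1)$ expected queries.

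**The conditional law.** Set $\varpi=\pi$ if $\sigma>t_0$, and $\varpi=(1+\|x\|^2/M_2^2)\pi$ otherwise. By Bayes' rule, the conditional law of $x_\star$ is $\varpi_u^0$ in both cases. It therefore suffices to run the $\varpi$-localization process from $(u,0)$ to time $u+t_0$ and return its position.

Both priors dominate $\pi$ and have mass at most two. With $c=y/t$, two applications of Jensen's inequality give

$$\frac t2\int\|x-c\|^2d\varpi_t^y\le\log\frac{\varpi(\mathbb R^n)}{\int e^{-t\|x-c\|^2/2}d\varpi}\le\log2+\frac t2\,\mathbb E\|x_\star-c\|^2 .$$

Hence $\sqrt{v^\varpi(t,y)}\le\sqrt{2/t}+M_2+2\|y\|/t$. Rescale by (2) with center zero and any $s\le2t_0$. The second-moment bound becomes $sM_2^2\le2$, so (3) holds for both priors with $m=7n$.

**Cost.** If $\sigma>t_0$, run Algorithm 1 on $[t_0,2t_0]$. Theorem 2.2 gives the claimed bounds.

If $\sigma\le t_0$, apply Lemma B.1 on the doubling intervals that start at $s=2^j\sigma<\sigma+t_0$. The position at time $s$ is $(s-\sigma)x_\star+B_{s-\sigma}$. After rescaling, its squared norm has mean at most $s\|x_\star\|^2+n$ given $(x_\star,\sigma)$. The expected number of queries spent on this event is therefore

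$$O(n^2)\ \mathbb E\Big[\Big(t_0\|x_\star\|^2+n\log\frac{4t_0}\sigma\Big)\mathbb 1\{\sigma\le t_0\}\Big].$$

The density of $\sigma$ is at most $M_2^2$, so this is $O(n^3t_0M_2^2)=O(1)$. □

## G A lower bound on scalar queries

**Proposition G.1.** *Let $M_2^2\ge2000n\delta$. Suppose an algorithm has total-variation error at most $1/10$ for every $\pi$ with $\mathbb E\|x_\star\|^2\le M_2^2$. Then it makes more than $n/20$ expected scalar queries on some such $\pi$.*

*Proof.* Suppose not. Let $\pi$ be the point mass at $\theta\sim\mathcal N(0,200\delta I_n)$, so that $f\equiv\theta$. This prior satisfies the moment bound with probability at least $0.9$. When it does, Markov's inequality and the accuracy guarantee show that, with probability at least $0.7$, the algorithm makes at most $n/2$ queries and $\|X_{\rm out}-\theta\|^2\le10n\delta$. The algorithm truncated at $n/2$ queries thus achieves this distance with probability at least $0.63$.

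Condition on its randomness and its answers. The projection of $\theta$ orthogonal to the queried directions is $\theta'\sim\mathcal N(0,200\delta I_k)$ for some $k\ge n/2$. For every fixed $z$,

$$\mathbb P\big(\|\theta'-z\|^2\le20k\delta\big)\le e^{k/2}\,\mathbb Ee^{-\|\theta'-z\|^2/(40\delta)}\le(e/11)^{k/2}<1/2 .$$

Since $10n\delta\le20k\delta$, this is a contradiction. □
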